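# A short proof of global convergence for the interior-point ℓ₁-penalty method

Claude

*Autonomous unpublished manuscript*

## Abstract

A short, self-contained proof is given of the global convergence theorem of Gould, Orban and Toint for their interior-point ℓ₁-penalty method. Every limit point of the iterates is first-order critical for the nonlinear program if the penalty parameter is bounded, and for the ℓ₁ infeasibility otherwise. The proof assumes continuously differentiable problem functions, bounded preconditioners that give positive definite scaling matrices, complementarity tolerances at most a fixed fraction of the barrier parameter $\mu$, and a dual tolerance that is $o(\sqrt\mu)$. A single passage to the limit serves both cases, and the elastic variables need not be shown to be bounded or convergent. An example shows that $o(\sqrt\mu)$ cannot be relaxed to $O(\sqrt\mu)$.

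## 1 Introduction

Consider the smooth, possibly nonconvex, problem

$$
\underset{x\in\mathbb R^n}{\text{minimize}}\ \ f(x)\quad\text{subject to}\quad c_{\mathcal E}(x)=0\ \ \text{and}\ \ c_{\mathcal I}(x)\ge 0, \tag{1.1}
$$

where $\mathcal E$ and $\mathcal I$ are disjoint finite index sets with union $\mathcal C$. The violation of its constraints is measured by

$$
\vartheta(x)=\sum_{i\in\mathcal E}|c_i(x)|+\sum_{i\in\mathcal I}\max[-c_i(x),0]. \tag{1.2}
$$

Gould, Orban and Toint (2003), henceforth GOT, replace the minimization of the penalty function $f+\nu\vartheta$ by the equivalent smooth problem

$$
\begin{array}{ll}
\underset{x,\,s}{\text{minimize}} & f(x)+\nu\displaystyle\sum_{i\in\mathcal E}[c_i(x)+2s_i]+\nu\sum_{i\in\mathcal I}s_i\\[1ex]
\text{subject to} & c(x)+s\ge0\ \ \text{and}\ \ s\ge0,
\end{array} \tag{1.3}
$$

with *elastic* variables $s$. They apply a primal-dual barrier method to (1.3), raising $\nu$ whenever the iterate is too infeasible. Their main global result, Theorem 4.6, says that under their assumptions every limit point is first-order critical for (1.1) if $\nu$ stays bounded, and for (1.2) if it does not.

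The original proof treats the two cases separately (Lemmas 4.4 and 4.5 of GOT). In each it finds a critical point of a problem in $(x,s)$, and three further results (Theorems 2.1, 2.3 and 2.4) translate this into a statement about $x$. Both cases need a comparison of norms (Lemma 4.3), which rests on a lemma of Conn, Gould, Orban and Toint (2000).

In this paper we prove the theorem without these seven results. The stopping test places every complementarity product between two multiples of $\mu$. The lower bound controls the scaling matrix, and so gives stationarity. The upper bound gives two inequalities from which $s$ has disappeared, and their limits are exactly the sign conditions on the multipliers. The size of $\nu$ matters only in the last few lines.

Definitions are collected in Section 2 and the algorithm is recalled in Section 3. The proof is in Section 4.2. One assumption of GOT, on the dual tolerance, can be read in two ways. We prove the theorem under the reading that their own argument requires, and show in Section 4.4 that it is false under the other. Section 5 concludes.

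The method descends from that of Mayne and Polak (1976), and (1.3) was used for convex inequality-constrained problems by Armand (2002). Several ingredients of our proof are known. GOT divide the multipliers by $\nu$ in their Lemma 4.5, and combine the multiplier bound with the lower complementarity bound in their Lemma 4.3. Regarding $1/\nu$ as a possibly vanishing multiplier on the objective is the device of Fritz John, used in penalty methods by Byrd, Curtis and Nocedal (2010) and Curtis (2012). Optimality conditions for $f+\nu\vartheta$ that do not involve $s$ are classical (Fletcher, 1987, Chapter 14).

The closest later analysis known to us is that of De Marchi and Themelis (2024), who also use conditions free of elastics and divide the multipliers by the penalty parameter. Their algorithm removes the elastics by exact minimization and measures stationarity in the Euclidean norm, so their results do not cover the inexact elastics and scaled test considered here. Coulibaly and Orban (2012) extend the method to complementarity constraints, and a revised version of GOT (Gould, Orban and Toint, 2015) adds a certificate of degeneracy. We have not examined the proofs in these last two papers. Our comparisons and all numbering refer to the 2003 report.

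## 2 Notation and definitions

### 2.1 Vectors and matrices

We write $J(x)$ for the Jacobian of $c(x)$ and $e$ for the vector of ones. The vector $\delta$ has $\delta_i=1$ for $i\in\mathcal E$ and $\delta_i=0$ for $i\in\mathcal I$. The multipliers for the constraints $c(x)+s\ge0$ and $s\ge0$ of (1.3) are $y$ and $u$, and $v=(x,s,y,u)$. The diagonal matrices formed from $c(x)$, $s$, $y$ and $u$ are $C(x)$, $S$, $Y$ and $U$. Superscripts count iterations, and $\|\cdot\|$ is the Euclidean norm or the matrix norm it induces.

### 2.2 Critical points

A point $x$ is *first-order critical for (1.1)* if it is feasible and there is a $\lambda$ such that

$$
\nabla f(x)=J^T(x)\lambda,\qquad \lambda_i\ge0\ \text{ and }\ c_i(x)\lambda_i=0\quad(i\in\mathcal I). \tag{2.1}
$$

Let $\mathcal W(x)$ be the set of vectors $w$ for which, for all $i\in\mathcal C$,

$$
-\delta_i\le w_i\le1,\qquad w_i=-\delta_i\ \text{ if } c_i(x)>0,\qquad w_i=1\ \text{ if } c_i(x)<0. \tag{2.2}
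$$

A point $x$ is *first-order critical for (1.2)* if $J^T(x)w=0$ for some $w\in\mathcal W(x)$. These are the definitions (2.8) and (2.18)–(2.19) of GOT.

## 3 The full algorithm

The gradient of the Lagrangian of (1.3) with respect to $(x,s)$ is

$$
r(v;\nu)=\begin{bmatrix}\nabla f(x)-J^T(x)(y-\nu\delta)\\ \nu(e+\delta)-y-u\end{bmatrix}. \tag{3.1}
$$

Its size is measured with the scaling matrix

$$
K(v,P)=\begin{bmatrix}P+J^T(x)\Theta J(x)&J^T(x)\Theta\\ \Theta J(x)&\Theta+US^{-1}\end{bmatrix},
\qquad \Theta=Y(C(x)+S)^{-1}, \tag{3.2}
$$

where the symmetric preconditioner $P$ is chosen to make $K$ positive definite. The associated dual norm is $\|r\|_{[P]}=(r^TK^{-1}r)^{1/2}$. (The square root is missing in Section 3.5 of GOT, but the quantity is used as a norm throughout their analysis.)

The following is Algorithm 4.1 of GOT in this notation.

> **Algorithm 3.1: Outer iteration**
>
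> **Step 0.** The data are positive tolerance functions $\epsilon^{\rm D},\epsilon^{\rm C},\epsilon^{\rm U}$, positive sequences $\eta^k_{\mathcal E},\eta^k_{\mathcal I}\to0$, constants $\tau_1>1$ and $\tau_2,\kappa_\nu>0$, initial parameters $\mu^0,\nu^0>0$ and a starting point $v^0$. Set $k=0$.
>
> **Step 1.** Find $v^{k+1}$ and $P^{k+1}$ such that, with $v=v^{k+1}$ and $P=P^{k+1}$,
>
> $$\|r(v;\nu^k)\|_{[P]}\le\epsilon^{\rm D}(\mu^k), \tag{3.3a}$$
> $$\|(C(x)+S)y-\mu^ke\|\le\epsilon^{\rm C}(\mu^k),\qquad \|Su-\mu^ke\|\le\epsilon^{\rm U}(\mu^k), \tag{3.3b}$$
> $$c(x)+s>0,\qquad s>0, \tag{3.3c}$$
> $$0<y_i,\,u_i\le(1+\delta_i)\nu^k+\kappa_\nu\quad(i\in\mathcal C). \tag{3.3d}$$
>
> **Step 2.** Choose $\mu^{k+1}\in(0,\mu^k]$, in such a way that $\mu^k\to0$. If
>
> $$\|c_{\mathcal E}(x^k)\|>\eta^k_{\mathcal E}\quad\text{or}\quad\|\min[0,c_{\mathcal I}(x^k)]\|>\eta^k_{\mathcal I}, \tag{3.4}$$
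>
> set $\nu^{k+1}=\max[\tau_1\nu^k,\nu^k+\tau_2]$. Otherwise set $\nu^{k+1}=\nu^k$. Increase $k$ by one and go to Step 1.

Like Theorem 4.6 of GOT, our results concern any infinite sequence generated by this algorithm, however Step 1 is carried out.

## 4 Convergence analysis

### 4.1 Assumptions

Let $x^*$ be a limit point of $\{x^k\}$. We assume the following.

**B1** The functions $f$ and $c$ are differentiable at the iterates and continuously differentiable near $x^*$.

**B2** The sequence $\{P^k\}$ is bounded, and each $K(v^k,P^k)$, $k\ge1$, is positive definite.

**B3** For some $\kappa_c\in(0,1)$ and all $k$, both $\epsilon^{\rm C}(\mu^k)$ and $\epsilon^{\rm U}(\mu^k)$ are at most $\kappa_c\mu^k$. In addition, $\epsilon^{\rm D}(\mu^k)/\sqrt{\mu^k}\to0$.

These follow from the hypotheses of GOT. Assumption B1 is part of their standing smoothness requirement, and B2 is weaker than their A5. Their A8 consists of the same bounds on $\epsilon^{\rm C}$ and $\epsilon^{\rm U}$, together with

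$$
\epsilon^{\rm D}(\mu)\le\kappa_d\,\mu^{\frac12+\gamma^k} \tag{4.1}
$$

for a constant $\kappa_d>0$ and positive numbers $\gamma^k$. As a bound on the function $\epsilon^{\rm D}$, (4.1) gives B3 on fixing $k=0$. If (4.1) is imposed only at $\mu=\mu^k$, it gives B3 provided that $(\mu^k)^{\gamma^k}\to0$, a limit on which Lemmas 4.4 and 4.5 of GOT rely. Their remaining hypotheses A1, A4, A6 and A7 are not needed, nor are second derivatives.

### 4.2 Convergence of the outer iteration

Since $\{\nu^k\}$ is positive and nondecreasing, the limit

$$
\rho=\lim_{k\to\infty}1/\nu^k\ \ge 0
$$

exists. The following lemma holds whatever its value.

**Lemma 4.1.** *Let $x^*$ be a limit point of a sequence $\{x^k\}$ generated by Algorithm 3.1, and let B1–B3 hold. Then $\rho\nabla f(x^*)=J^T(x^*)w$ for some $w\in\mathcal W(x^*)$.*

**Proof.** Write $(x,s,y,u)$, $P$, $\mu$ and $\nu$ for $v^{k+1}$, $P^{k+1}$, $\mu^k$ and $\nu^k$. By (3.3d) and $\nu\ge\nu^0$, the vectors $y/\nu$ and $u/\nu$ are bounded. We may therefore pass to a subsequence along which

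$$
x\to x^*,\qquad y/\nu\to\bar y\ge0,\qquad u/\nu\to\bar u\ge0.
$$

By (3.3b) and B3,

$$
(c_i(x)+s_i)\,y_i\ \text{ and }\ s_iu_i\ \text{ lie in }\ [(1-\kappa_c)\mu,\ 2\mu]. \tag{4.2}
$$

The *lower* bound in (4.2) shows that the entries of $\Theta$ and $US^{-1}$ satisfy

$$
\frac{y_i}{c_i(x)+s_i}\le\frac{y_i^2}{(1-\kappa_c)\mu}=O(\nu^2/\mu),\qquad
\frac{u_i}{s_i}\le\frac{u_i^2}{(1-\kappa_c)\mu}=O(\nu^2/\mu).
$$

As $P$ and $J(x)$ are bounded and $\nu^2/\mu\to\infty$, (3.2) gives $\|K\|=O(\nu^2/\mu)$. The eigenvalues of $K^{-1}$ are at least $1/\|K\|$, so (3.3a) and B3 yield

$$
\|r\|^2\le\|K\|\;r^TK^{-1}r=O(\nu^2/\mu)\,o(\mu)=o(\nu^2). \tag{4.3}
$$

Dividing (3.1) by $\nu$ and taking the limit, we obtain

$$
\rho\nabla f(x^*)=J^T(x^*)w,\qquad\text{where}\quad w=\bar y-\delta=e-\bar u. \tag{4.4}
$$

In particular, $-\delta\le w\le e$.

The *upper* bound in (4.2), with $s_i>0$ and $-c_i(x)<s_i$ from (3.3c), shows that

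$$
c_i(x)\,y_i\le2\mu\qquad\text{and}\qquad -c_i(x)\,u_i\le2\mu. \tag{4.5}
$$

Dividing by $\nu$ and taking the limit gives $c_i(x^*)\bar y_i\le0\le c_i(x^*)\bar u_i$. Thus $c_i(x^*)>0$ forces $\bar y_i=0$, that is, $w_i=-\delta_i$. Likewise $c_i(x^*)<0$ forces $\bar u_i=0$, that is, $w_i=1$. Hence $w\in\mathcal W(x^*)$. □

The global convergence theorem follows at once.

**Theorem 4.2** (GOT, Theorem 4.6). *Let $x^*$ be a limit point of a sequence $\{x^k\}$ generated by Algorithm 3.1, and let B1–B3 hold. If $\{\nu^k\}$ is bounded, then $x^*$ is first-order critical for (1.1). Otherwise $\nu^k\to\infty$ and $x^*$ is first-order critical for (1.2).*

**Proof.** Take $w$ from Lemma 4.1. If $\{\nu^k\}$ is unbounded, then $\nu^k\to\infty$, so $\rho=0$ and $J^T(x^*)w=0$, as required.

If $\{\nu^k\}$ is bounded, then $\rho>0$. Each time (3.4) holds, $\nu^k$ grows by at least $\tau_2$, so (3.4) fails for all large $k$. Since $\eta^k_{\mathcal E},\eta^k_{\mathcal I}\to0$, the point $x^*$ is feasible. For $i\in\mathcal I$, (2.2) says that $w_i\ge0$, with equality if $c_i(x^*)>0$. Thus $\lambda=w/\rho$ satisfies (2.1) at $x^*$. □

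This completes the proof. The next two subsections are complements to it.

### 4.3 The elastic variables

GOT prove that the elastics are bounded when $\{\nu^k\}$ is bounded. For unbounded $\{\nu^k\}$, their Lemma 4.5 assumes a limit point of $\{(x^k,s^k)\}$, although their theorem provides only one of $\{x^k\}$. The inequalities (4.5) avoid this question, and the behaviour of the elastics can be deduced afterwards.

**Corollary 4.3.** *Under the assumptions of Theorem 4.2, $s_i^k\to\max[-c_i(x^*),0]$ for all $i\in\mathcal C$, along every subsequence on which $x^k\to x^*$.*

**Proof.** We keep the notation of Lemma 4.1. The estimate (4.3) used only $x\to x^*$ and the boundedness of $y/\nu$ and $u/\nu$, so it holds along the given subsequence. By (3.1), $(y_i+u_i)/\nu\to1+\delta_i$. Then (3.3c) and (4.2) give

$$
0<s_i-\max[-c_i(x),0]=\min[c_i(x)+s_i,\ s_i]\le\frac{4\mu}{y_i+u_i}\to0. \qquad\square
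$$

### 4.4 The dual tolerance

Theorem 4.2 becomes false if B3 asks only that $\epsilon^{\rm D}(\mu)=O(\sqrt\mu)$.

**Example 4.4.** Minimize $\frac12(x-1)^2$ subject to $x\ge0$. Take $x^0=0$, $\nu^0=2$, $\mu^k=2^{-k-1}$, $P^k=1$ and

$$
(x^{k+1},s^{k+1},y^{k+1},u^{k+1})=(0,\mu^k,1,1).
$$

Every $x^k$ is feasible, so $\nu^k=2$ for all $k$. The residuals in (3.3b) vanish, and (3.3c) and (3.3d) hold. With $\mu=\mu^k$,

$$
r=\begin{bmatrix}-2\\0\end{bmatrix},\qquad
K=\frac1\mu\begin{bmatrix}1+\mu&1\\1&2\end{bmatrix},\qquad
r^TK^{-1}r=\frac{8\mu}{1+2\mu}.
$$

The matrices $K$ are uniformly positive definite, and (3.3a) holds with $\epsilon^{\rm D}(\mu)=3\sqrt\mu$. Yet $x^*=0$ is not first-order critical, because its multiplier would have to be $-1$.

In this example $\epsilon^{\rm D}(\mu^k)=6(\mu^k)^{\frac12+\gamma^k}$ with $\gamma^k=1/(k+1)$. It is therefore not enough to impose (4.1) only at $\mu=\mu^k$ with arbitrary positive $\gamma^k$. Assumption A8 of GOT has to be read as in Section 4.1.

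## 5 Conclusions

Under B1–B3, global convergence of the interior-point ℓ₁-penalty method follows from the two sides of the bound (4.2) and one extraction of a subsequence. Both alternatives of the theorem come from the identity $\rho\nabla f(x^*)=J^T(x^*)w$, according to whether $\rho$ is positive or zero. The argument uses no constraint qualification and no auxiliary result from the literature. Termination of the inner iteration and the local rate of convergence are separate results of GOT, which we have not revisited.
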